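\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bpi}{\overline{\pi}}
\newcommand{\bPi}{\overline{\Pi}}
\newcommand{\gS}{\mathcal S}
\newcommand{\gA}{\mathcal A}
\newcommand{\gZ}{\mathcal Z}
\newcommand{\gR}{\mathcal R}
\newcommand{\gF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Covering Goals Without Seeing Them:\\
The Sample Complexity of Multi Goal Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

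\begin{abstract}
A multi goal agent should reach goal states often and spread its visits evenly over them, although it recognizes a goal only on arrival. We show that it can learn to do so while seeing a vanishing fraction of the goals, with no model of the visitation density. In every family of MDPs where ordinary RL is learnable, covering $N$ goals is learnable from $o(N)$ episodes. An RL algorithm with error $n^{-\alpha}$ yields coverage from $O(N^{1/(1+\alpha)})$ episodes, and this exponent is optimal for every $\alpha\le1/2$. An algorithm with a small-cost guarantee yields $O(\sqrt N)$. For online learners with a small-cost guarantee of complexity $D$, we obtain the sharp rate $\widetilde\Theta(\sqrt{DN}/\eps)$ for large $N$. Our algorithms penalize the learner for colliding with a hidden sample of its own earlier outcomes.
\end{abstract}

\section{Introduction}

In molecule design, robotics and learning from verifiable rewards, many outcomes count as a success, and one wants a policy that produces all of them. \citet{singh} formalize this as Multi Goal RL. The set $\gS^+$ of goals is too large to list, and a state is identified as a goal only when it is visited. Their algorithm, DDGC, builds a policy mixture $\bpi$ that maximizes $\sum_{g\in\gS^+}(d[\bpi](g)-d[\bpi](g)^2/2)$ up to an additive error $\eps$, where $d[\bpi]$ is the marginal state distribution.

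An additive guarantee for this objective says little about a large goal set. A mixture that is uniform on $1/(2\eps)$ goals is already $\eps$-optimal, however many goals it misses. To certify coverage of $N$ goals one needs $\eps=O(1/N)$, and the bound for DDGC then calls for about $N^3$ trajectories. To keep diversity visible we put the target scale into the objective:
\[
\gZ_N(\bpi)=\sum_{g\in\gS^+}\Big(d[\bpi](g)-\frac N2\,d[\bpi](g)^2\Big).
\]
The original objective is $\gZ_1$. For $N=|\gS^+|$, a value near $1/2$ forces $d[\bpi]$ to be near the uniform distribution on the goals.

If the goals cannot be listed, then even $N$ episodes are too many. We therefore ask whether an agent can learn to cover $N$ goals from far fewer than $N$ episodes. Such an agent never sees most goals, and cannot estimate the probability of a typical one.

\textbf{Our Contributions.} We answer this question by black-box reductions to ordinary RL, and prove matching lower bounds. Suppose for this summary that some mixture in the class is uniform on the $N$ goals. The theorems cover general comparators.
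\begin{enumerate}
\item Any RL algorithm that learns arbitrary state costs gives near-uniform coverage from $o(N)$ episodes (Theorem~\ref{thm:pac}). Error $n^{-\alpha}$ gives $O(N^{1/(1+\alpha)})$ episodes and a small-cost bound gives $O(\sqrt N)$. The number of RL calls does not depend on $N$. Under concentrability and completeness, Fitted-Q Iteration (FQI) with the log loss gives $\widetilde O(\sqrt N)$.
\item An online learner with small-cost complexity $D$ reaches total variation distance $\Delta$ from uniform in $O(\sqrt{DN}\,\Delta^{-2}\log(1/\Delta))$ episodes, for large $N$ (Theorem~\ref{thm:online}). For instance, $D=2C\ln|\Pi|$ in an arbitrary MDP when a base policy covers the policy class $\Pi$ with ratio $C$.
\item Both results are optimal up to logarithms: the exponent $1/(1+\alpha)$ for every $\alpha\le1/2$, and the rate $\sqrt{DN}/\Delta^2$ jointly in its three parameters (Theorems~\ref{thm:lower} and~\ref{thm:exponent}).
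\end{enumerate}
At constant accuracy, $T$ episodes thus buy coverage of about $T^2/D$ goals.

\subsection{Prior Works}
We group related work by topic and say how each setting differs from ours.

\textbf{Convex Reinforcement Learning.} DDGC follows the Frank--Wolfe approach of \citet{hazan}. Tabular bounds for such objectives \citep{tiapkin} are at least linear in the number of states. \citet{lin} obtain additive error $\eps$ from $\widetilde O(\eps^{-2})$ samples in linear MDPs, but an $\eps^{-2}$ bound for $\gZ_1$ is quadratic in $N$ at the accuracy needed here. \citet{barakat} avoid the size of the state space by assuming a parametric family of occupancy densities. We assume no such family.

\textbf{Distribution Testing.} Uniformity of a fixed distribution can be tested, and its collision probability estimated, from about $\sqrt N$ samples \citep{gr,paninski,acharya,skorski}. \citet{kong} estimate the optimal value of a contextual bandit from sublinear data. These results produce a verdict or a number. We must produce a policy, using a learner that adapts to the collisions it is shown. Our lower bounds use the perturbation of \citet{paninski} and a theorem of \citet{canonne}.

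\textbf{Discovery and Diverse Generation.} \citet{bubeck} choose among finitely many samplers to discover many items during learning. \citet{rezaei} learn diverse mixtures of finitely many generators with additive regret. GFlowNets \citep{bengio} sample in proportion to a reward by using the parents of each state. We need no access to parents, and our guarantee concerns goals not found during learning.

\textbf{Small-Cost Bounds.} Error bounds that shrink with the optimal cost are known for online RL \citep{lee}, contextual bandits \citep{fk} and batch RL \citep{ayoub}. Here this property changes the exponent of $N$ from $2/3$ to $1/2$.

\textbf{Other Related Works.} We use the view of convex RL as a game against a cost player \citep{aw,zahavy} and the be-the-leader argument \citep{kv}. Protecting a sample from an adaptive analyst is the theme of \citet{dwork}, although our mechanism is different. Lemma~\ref{lem:envelope} derives an approximate form of coverability \citep{xie}. The random tags in Section~\ref{sec:online} are a device of \citet{goldreich}.

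\section{Preliminaries}

\textbf{MDP.} The state space $\gS$ and action space $\gA$ are finite, and no bound depends on $|\gS|$. States are split into goals $\gS^+$ and non-goals $\gS^-$. The dynamics $P$ are unknown and may be stochastic and cyclic.

\textbf{Episodes \& Outcomes.} An episode ends in a state called its \emph{outcome}, whose law under a policy $\pi$ is $d[\pi]$. Stopping at an independent geometric time gives the discounted marginal $d[\pi](s)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Pr[s_t=s]$. With a finite horizon, the outcome is the last state. Our reductions hold for either convention, and also if time $0$ is counted.

\textbf{Policy Mixture.} The policy class is $\Pi$, and $\bPi$ is the set of distributions over $\Pi$. A mixture draws one policy per episode, so $d[\bpi]$ is linear in $\bpi$. We write $q[\bpi]$ for the restriction of $d[\bpi]$ to $\gS^+$, and $u$ for the uniform distribution on $\gS^+$.

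\textbf{Costs.} A cost is a function $c:\gS\to[0,1]$, and a mixture pays $\ip{c}{d[\bpi]}$. A learner is not given $c$. It observes values $c(s)$ one at a time, and we call each observation a \emph{query}.

\subsection{Optimization Objective}
Fix a scale $N\ge1$ and a level $B\ge1$. Define
\[
h_B(x)=\int_0^x\min(Nz,B)\,dz,\qquad
\gZ_{N,B}(\bpi)=\sum_{g\in\gS^+}\big(q[\bpi](g)-h_B(q[\bpi](g))\big).
\]
This is $\gZ_N$ with the marginal penalty for an overvisited goal capped at $B$. With $B=1$, reaching a goal is never worse than missing one. Call $\bpi$ \emph{$B$-flat} if $q[\bpi]\le B/N$ everywhere. On such mixtures $\gZ_{N,B}=\gZ_N$.

Our guarantees have the form $\E\,\gZ_{N,B}(\widehat\pi)\ge\gZ_N(\bpi^*)-O(\eps)$. Section~\ref{sec:lower} explains why the cap appears on the left only. The next lemma turns these guarantees into statements about visitation.

\begin{lemma}\label{lem:objective}
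(proved in Supplementary~\ref{app:objective})
\begin{enumerate}
\item If $N=|\gS^+|$, then $\TV(d[\bpi],u)^2\le1-2\gZ_{N,B}(\bpi)$ for every $\bpi$, and $\gZ_N(\bpi)=1/2$ when $d[\bpi]=u$.
\item Suppose $\bpi^*$ maximizes $\gZ_N$ over $\bPi$ and is $(B-1)$-flat. For $\bpi\in\bPi$, the gap $G=\gZ_N(\bpi^*)-\gZ_{N,B}(\bpi)$ is nonnegative, and
$\|q[\bpi]-q[\bpi^*]\|_1\le\sqrt{2G|\gS^+|/N}+2G$.
\end{enumerate}
\end{lemma}

Part 2 applies when uniform coverage is infeasible. It also shows that knowing $|\gS^+|$ within a factor of two is enough, since a uniform mixture maximizes $\gZ_N$ for every $N\le|\gS^+|$.

\section{Algorithm}

The gradient of $\gZ_N$ charges $Nq(g)$ for reaching $g$, and we cannot estimate this number. Suppose, however, that we draw about $m\ll N$ outcomes from $q$ and charge $1$ for reaching any of them. The expected charge at $g$ is about $mq(g)$, which is the right cost up to scale. The difficulty is that a learner could avoid the sample without becoming more diverse. We therefore hide the sample, reveal it only through queries, and give a fixed cost to goals about which the learner may know too much. We call these goals \emph{retired}.

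Throughout, $0<\eps\le1/10$. For the mixture $\mu_t$ of round $t$ we write $d_t=d[\mu_t]$ and $q_t=q[\mu_t]$. For the comparator $\bpi^*$ we write $d^*$ and $q^*$.

\subsection{Reduction to Ordinary RL}

\begin{assumption}[Learnability]\label{asn:pac}
For every budget $n$ and every cost $c$, the learner uses at most $n$ episodes and $n$ queries and returns $\mu\in\bPi$ with
\[
\E\ip{c}{d[\mu]}\le\ip{c}{d[\bpi]}+\err\big(n,\ip{c}{d[\bpi]}\big)\qquad\text{for all }\bpi\in\bPi .
\]
Here $\err(n,L)$ is concave and nondecreasing in $L$, and $\err(n,1)\to0$.
\end{assumption}

A \emph{blank run} calls the learner with a budget $n_0$, answers every query with $1$, and then plays one episode of the returned mixture. It \emph{marks} the goals that were queried, and the outcome of that last episode if it is a goal.

\begin{algorithm}[ht]
\caption{Goal coverage from an RL learner}\label{alg:pac}
\textbf{Input:} $N,B,\eps$ and a budget $n$.\\
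\textbf{Parameters:} $b=B^2/\eps$, $\delta=\eps/b$, $n_0$ with $\err(n_0,1)\le\delta$, $\Gamma=n_0+1$, $M=\lceil n\Gamma/\delta^2\rceil$, and the least $K$ with $\Gamma b(1+\ln K)^2\le\eps K$.
\begin{algorithmic}[1]
\State $Y\gets$ the goals marked in $M$ independent blank runs \Comment{Retired goals}
\For{$k=1,\dots,K$}
\State For each $i<k$, play $\mathrm{Poisson}(n/k)$ fresh episodes of $\mu_i$
\State $\gR_k\gets$ the set of goals among their outcomes \Comment{Hidden sample}
\State $c_k(s)\gets n/N$ on $\gS^-$, \ $bn/N$ on $Y$, \ $\mathbb I\{s\in\gR_k\}$ on $\gS^+\setminus Y$
\State $\mu_k\gets$ output of a fresh run of the learner with budget $n$ and cost $c_k$
\EndFor
\State \Return $\widehat\pi=\frac1K\sum_k\mu_k$
\end{algorithmic}
\end{algorithm}

The curvature of $\gZ_N$ is of order $N$, so the usual Frank--Wolfe analysis would need $N$ iterations. We avoid this because learnability itself forces all policies to lie almost under one measure of bounded mass.

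\begin{lemma}\label{lem:envelope}
(proved in Supplementary~\ref{app:tools}) Let $\nu(g)$ be the probability that a blank run marks $g$. Then $\|\nu\|_1\le\Gamma$, and $\|(q[\bpi]-\nu)_+\|_1\le\delta$ for all $\bpi\in\bPi$.
\end{lemma}

\begin{theorem}\label{thm:pac}
(proved in Supplementary~\ref{app:pac}) Under Assumption~\ref{asn:pac} there is a number $\Lambda=\mathrm{poly}(n_0,B/\eps)$, independent of $N$, with the following property. Suppose that
\[
n\le N/\Lambda\qquad\text{and}\qquad \err(n,3Bn/N)\le\eps n/N .
\]
Then Algorithm~\ref{alg:pac} uses at most $\Lambda n$ episodes in expectation, and
\[
\E\,\gZ_{N,B}(\widehat\pi)\ge\gZ_N(\bpi^*)-16\eps\qquad\text{for every $B$-flat }\bpi^*\in\bPi .
\]
\end{theorem}

Fix $B$ and $\eps$, and let $N$ grow within a family of MDPs that share a function $\err$. Substituting in the theorem gives the following bounds.
\begin{center}
\begin{tabular}{lll}
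\hline
RL error $\err(n,L)$ & Budget $n$ & Episodes to cover $N$ goals\\
\hline
any rate tending to $0$ & $\lfloor\eta N\rfloor$ for any small $\eta>0$ & $o(N)$\\
$(D/n)^\alpha$ & $\lceil(D^\alpha N/\eps)^{1/(1+\alpha)}\rceil$ & $O(N^{1/(1+\alpha)})$\\
$\sqrt{DL/n}+D/n$ (small-cost) & $\lceil3\sqrt{BDN}/\eps\rceil$ & $O(\sqrt N)$\\
\hline
\end{tabular}
\end{center}
For fixed $\alpha$, the constants in the last two rows are polynomial in $D$ and $B/\eps$.

\subsection{The Optimal Rate}\label{sec:online}
Algorithm~\ref{alg:pac} discards its sample after every iteration. With an online learner, one growing sample can serve the whole run. This gives the optimal dependence on $D$ and $\eps$, and the comparator need not be flat.

\begin{assumption}[Small-cost regret]\label{asn:online}
In round $t$ the learner announces $\mu_t\in\bPi$. An adversary who knows $\mu_t$ and the past chooses a cost $c_t$. The learner then plays one episode of its choice and makes one query to $c_t$. There is $D\ge1$ such that, given any $\lambda\in(0,1]$, the learner ensures
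\[
\E\sum_{t\le T}\ip{c_t}{d_t}\le(1+\lambda)\,\E\sum_{t\le T}\ip{c_t}{d[\bpi]}+\frac D\lambda\qquad\text{for all }\bpi\in\bPi .
\]
\end{assumption}

\begin{algorithm}[ht]
\caption{Goal coverage from an online learner}\label{alg:online}
\textbf{Input:} $N,B,\eps$ and a learner run with $\lambda=\eps$. \textbf{Initialize:} $\gR_0=Y_1=\emptyset$.\\
\textbf{Parameters:} $m=\lceil\sqrt{DN}/\eps\rceil$, $T=\lceil m\ln(1/\eps)\rceil$, $W_t=m(1-1/m)^{T-t}$, $w_t=W_t-W_{t-1}=W_t/m$.
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Receive $\mu_t$ and play $\mathrm{Poisson}(w_t)$ episodes of it, unseen by the learner
\State $\gR_t\gets\gR_{t-1}\cup\{\text{goals among their outcomes}\}$ \Comment{Hidden sample}
\State $c_t(s)\gets W_t/N$ on $\gS^-$, \ $BW_t/N$ on $Y_t$, \ $\mathbb I\{s\in\gR_t\}$ on $\gS^+\setminus Y_t$
\State Let the learner play its episode and query $c_t$ at a state $s$
\State $Y_{t+1}\gets Y_t\cup(\{s\}\cap\gS^+)$ \Comment{Retire the queried goal}
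\EndFor
\State \Return $\widehat\pi=\sum_tw_t\mu_t/\sum_tw_t$
\end{algorithmic}
\end{algorithm}

We run Algorithm~\ref{alg:online} as written when $B^2T\le\eps N$. Otherwise we first enlarge $N$ by attaching a uniformly random tag to each goal outcome (Supplementary~\ref{app:online}). Although the hidden sample is reused, it remains fresh at every goal that is not retired.

\begin{lemma}\label{lem:hidden}
(proved in Supplementary~\ref{app:tools}) Condition on all that the learner has seen and done up to announcing $\mu_t$. Then each goal $g\notin Y_t$ lies in $\gR_t$ with probability $1-\exp(-\sum_{i\le t}w_iq_i(g))$.
\end{lemma}

\begin{theorem}\label{thm:online}
(proved in Supplementary~\ref{app:online}) Under Assumption~\ref{asn:online}, Algorithm~\ref{alg:online} uses
\[
O\Big(\frac{\sqrt{DN}}{\eps}\log\frac1\eps+\frac{B^2D}{\eps^3}\log^2\frac1\eps\Big)
\]
episodes in expectation, and $\E\,\gZ_{N,B}(\widehat\pi)\ge\gZ_N(\bpi^*)-16\eps$ for every $\bpi^*\in\bPi$ with $\gZ_N(\bpi^*)\ge0$.
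\end{theorem}

If a uniform mixture exists, take $N=|\gS^+|$, $B=1$ and $\eps=\Delta^2/32$. Lemma~\ref{lem:objective} then gives $\E\,\TV(d[\widehat\pi],u)\le\Delta$. Tags also give sampling in proportion to a positive integer weight $R(g)$ that is seen on arrival. Give $g$ a uniform tag in $\{1,\dots,R(g)\}$ and put $N=\sum_gR(g)$. The same bound then holds with $R/N$ in place of $u$, whenever that target is feasible.

\subsection{Learners that Satisfy the Assumptions}

\begin{proposition}\label{prop:learners}
(proved in Supplementary~\ref{app:learners})
\begin{enumerate}
\item \emph{Value classes.} In a discounted MDP, suppose one episode yields a transition from a fixed distribution $\omega$ on $\gS\times\gA$. Suppose the law of $(s_t,a_t)$ is at most $C\omega$ for every $t$ and every nonstationary policy. Let $\gF\subseteq[0,1]^{\gS\times\gA}$ contain $(s,a)\mapsto\E[v(s')\mid s,a]$ for every $v:\gS\to[0,1]$, and have sup-norm $\xi$-covers of size $(2/\xi)^{\dim}$. Then Assumption~\ref{asn:pac} holds for the class of all policies, with $\err(n,L)=\sqrt{DL/n}+D/n$ and $D=\widetilde O(C\dim/(1-\gamma)^5)$.
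\item \emph{Policy classes.} In any MDP, let $\Pi$ be finite. Suppose the trajectory likelihood ratio of each $\pi\in\Pi$ to a known base policy is at most $C$. Then Assumption~\ref{asn:online} holds with $D=2C\ln|\Pi|$.
\item \emph{Anchors.} In a layered MDP of horizon $H$, suppose episodes can start from $r$ pairs $(s_j,a_j)$, and $P(\cdot|s,a)=\sum_j\varphi_j(s,a)P(\cdot|s_j,a_j)$ for known probability vectors $\varphi(s,a)$. Then Assumption~\ref{asn:online} holds for the class of all policies with $D=2rH^2\ln|\gA|$, by a polynomial-time learner.
\end{enumerate}
\end{proposition}

Part 1 uses stronger forms of the two assumptions of \citet{singh}. Its condition on $\gF$ holds in linear MDPs. Part 3 is the anchor model of \citet{yang}. It includes $S$ non-terminal states with a simulator and any number of terminal goals, with $r=S|\gA|$. These learners are adaptations of known ones.

\section{Lower Bounds}\label{sec:lower}
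Our hard instances have one decision followed by an absorbing state, so they fit any discount factor. Each has $N$ goals and a policy that is exactly uniform on them.

\begin{theorem}\label{thm:lower}
(proved in Supplementary~\ref{app:lower}) There is an absolute constant $c>0$ with the following property. Let $S\ge1$, $A\ge2$ and $0<\Delta\le1/8$, and let $2S$ divide $N$. Consider such instances with $S$ start states and $A$ actions. Any algorithm that uses at most $c\sqrt{SAN}/\Delta^2$ episodes in expectation has $\E\,\TV(d[\widehat\pi],u)\ge\Delta$ on one of them. This holds even if it may choose its start states.
\end{theorem}

By Lemma~\ref{lem:objective}, an objective gap of $\eps$ needs $\Omega(\sqrt{SAN}/\eps)$ episodes. Parts 2 and 3 of Proposition~\ref{prop:learners} both give $D=2SA\ln A$ here. So for large $N$, Theorem~\ref{thm:online} is tight up to a factor $O(\sqrt{\log A}\,\log(1/\eps))$.

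\begin{theorem}\label{thm:exponent}
(proved in Supplementary~\ref{app:exponent}) For every $\alpha\in(0,1/2]$ there is a family of such instances that satisfies Assumption~\ref{asn:pac} with $\err(n,L)=O(n^{-\alpha})$, uniformly in $N$. On this family, bringing $\E\,\TV(d[\widehat\pi],u)$ below an absolute constant needs $N^{1/(1+\alpha)}/\mathrm{polylog}(N)$ episodes.
\end{theorem}

The usual $n^{-1/2}$ guarantee therefore yields the exponent $2/3$ and no better.

The same constructions explain the position of the cap. Without it on the left, constant accuracy already costs $\Omega(A\sqrt N)$ episodes for $S=1$, in place of $\widetilde O(\sqrt{AN})$. With $\gZ_{N,1}$ on both sides, it costs $N/\mathrm{polylog}(N)$ episodes with two actions. These claims are proved at the ends of Supplementaries~\ref{app:lower} and~\ref{app:exponent}.

\section{Conclusion}
An agent can learn to cover a goal set without enumerating it whenever it can learn arbitrary state costs. With a small-cost online learner, the price is the geometric mean of the number of goals and the complexity of the RL problem. This also gives a statistical reason for the Gini criterion of \citet{singh}: its gradient can be sampled through collisions. The saving requires $D\ll N$. It disappears when the policy class can steer to each goal separately, and Theorem~\ref{thm:lower} with $SA\approx N$ shows that a class this rich can need $\Omega(N)$ episodes. We have not evaluated the algorithms empirically, and we do not know whether the sharp rate follows from Assumption~\ref{asn:pac} with a small-cost bound alone.

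\appendix
\section*{Supplementary Materials}
We work with the loss $\ell_B(q)=1-\|q\|_1+\sum_gh_B(q(g))$, which equals $1-\gZ_{N,B}$. We put $\ell^*=1-\|q^*\|_1+\frac N2\|q^*\|_2^2=1-\gZ_N(\bpi^*)$.

\section{Proof of Lemma~\ref{lem:objective}}\label{app:objective}

\textbf{1.} We have $x-h_B(x)\le x-h_1(x)=\frac1{2N}-\frac N2(\frac1N-x)_+^2$. Summing over the $N$ goals and using Cauchy--Schwarz,
\[
1-2\gZ_{N,B}\ge N\|(u-q)_+\|_2^2\ge\|(u-q)_+\|_1^2=\TV(d,u)^2 .
\]
The value at $u$ follows by substitution.

\textbf{2.} Let $q=q[\bpi]$ and $x_g=q(g)-q^*(g)$. The two objectives have the same value and gradient at $q^*$. By optimality, this gradient has nonpositive inner product with $x$. Also $h_B''=N$ on $(0,q^*(g)+1/N)$, and $h_B$ is convex. Hence
\[
G\ge\sum_g\big(h_B(q(g))-h_B(q^*(g))-h_B'(q^*(g))x_g\big)\ge\frac12\sum_g\min(Nx_g^2,|x_g|).
\]
Goals with $|x_g|>1/N$ contribute at most $2G$ to $\|x\|_1$. By Cauchy--Schwarz, the others contribute at most $\sqrt{2G|\gS^+|/N}$. \qed

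\section{Proofs of Lemmas~\ref{lem:envelope} and~\ref{lem:hidden}, and an Averaging Lemma}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
A blank run marks at most $n_0+1$ goals, so $\|\nu\|_1\le\Gamma$. Fix $X\subseteq\gS^+$. Run the learner with budget $n_0$ and cost $1-\mathbb I_X$, and then play one episode of its output $\mu$. Couple this with a blank run, so that they agree until a query falls in $X$. If the final outcome lies in $X$, then the blank run marks a goal of $X$. Thus $\E\,q[\mu](X)\le\nu(X)$. Assumption~\ref{asn:pac} gives $\E\,q[\mu](X)\ge q[\bpi](X)-\delta$. Take $X=\{g:q[\bpi](g)>\nu(g)\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
By Poisson splitting, given the entire past, the goals outside $\gR_{t-1}$ enter $\gR_t$ independently, with probabilities $1-e^{-w_tq_t(g)}$. Consider a second process. It draws independent standard exponential variables $(E_g)$ at the start and sets
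\[
\gR_t=\Big\{g:E_g\le\sum_{i\le t}w_iq_i(g)\Big\}.
\]
By memorylessness it has the same transition probabilities, so we may analyze it instead. In this process the learner's view can be generated by inspecting $E_g$ only when $g$ is first queried. Conditional on that view, the uninspected variables are still independent standard exponentials. They are those with $g\notin Y_t$. The thresholds are determined by the view, and the claim follows.
\end{proof}

Both theorems use the following form of the be-the-leader argument. It has no curvature term.

\begin{lemma}\label{lem:btl}
Let $\Phi_1\ge\dots\ge\Phi_T$ be convex differentiable functions on $\mathbb R_+^{\gS^+}$ with $\Phi_1(0)\le0$. Let $W_0\ge0$, $w_t>0$ and $W_t=W_{t-1}+w_t$. Put $\bar q_t=\sum_{i\le t}w_iq_i/W_t$ and $y_t=\nabla\Phi_t(\bar q_t)$. For every $p\ge0$,
\[
W_T\Phi_T(\bar q_T)\le\sum_{t\le T}w_t\big(\Phi_t(p)+\ip{y_t}{q_t-p}\big).
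\]
\end{lemma}
\begin{proof}
Put $\bar q_0=0$. Bounding $\Phi_t$ below by its tangent at $\bar q_t$ gives
\[
W_{t-1}\Phi_t(\bar q_{t-1})+w_t\Phi_t(p)\ge W_t\Phi_t(\bar q_t)+w_t\ip{y_t}{p-q_t}.
\]
Sum over $t$, using $\Phi_t\le\Phi_{t-1}$ and $\Phi_1(0)\le0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pac}}\label{app:pac}
The expected number of episodes is at most $M\Gamma+2Kn$. Choose $\Lambda=\mathrm{poly}(n_0,B/\eps)$ so that this is at most $\Lambda n$, and so that $n\le N/\Lambda$ implies $b^2n\le\eps N$ and $bBM\Gamma\le\eps N$. The costs then lie in $[0,1]$. Since $|Y|\le M\Gamma$, flatness gives $b\,q^*(Y)\le\eps$.

Put $\kappa=1+\ln K$, $Q_k=\sum_{i\le k}q_i$, and
\[
\Phi(q)=\sum_{g\notin Y}h_b(q(g))+b\sum_{g\in Y}q(g),\qquad
x_k=\nabla\Phi(Q_{k-1}/k),\qquad y_k=\nabla\Phi(Q_k/k).
\]
Extend $x_k$ and $y_k$ by the value $1$ on $\gS^-$. Then $0\le x_k\le y_k\le b$.

\textbf{Step 1: the gradients move slowly.} Since $x_{k+1}\ge\frac k{k+1}y_k\ge y_k-\frac b{k+1}$, telescoping gives $\sum_{k\le j}(y_k-x_k)\le b\kappa$ pointwise for $j\le K$. Split $q_k\le\nu+(q_k-\nu)_+$ and apply Lemma~\ref{lem:envelope}. As $b\delta=\eps$,
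\begin{equation}\label{eq:slow}
\sum_{k\le j}\ip{y_k-x_k}{d_k}\le j\eps+\Gamma b\kappa .
\end{equation}

\textbf{Step 2: the learner cannot avoid the sample.} Given $Y$ and the earlier rounds, goals lie in $\gR_k$ independently, with probabilities $1-e^{-nQ_{k-1}(g)/k}$. Let $X_k$ be the set of goals queried in round $k$. Condition also on the learner's view in that round, which determines $\mu_k$ and $X_k$. This leaves the probabilities of goals outside $X_k$ unchanged. For $g\notin X_k\cup Y$, the inequalities $1-e^{-v}\ge v-v^2/2$ and $b^2n\le\eps N$ show that the conditional mean of $c_k(g)$ is at least
\[
1-e^{-nx_k(g)/N}\ge\frac nN\big(x_k(g)-\eps\big).
\]
On $Y\cup\gS^-$ we have $c_k=\frac nNx_k$ exactly.

It remains to bound the mass on $X_k\setminus Y$. By Lemma~\ref{lem:envelope} and $|X_k|\le n$,
\[
q_k(X_k\setminus Y)\le\delta+\Big(n\sum_{g\notin Y}\nu(g)^2\Big)^{1/2},\qquad
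\E\sum_{g\notin Y}\nu(g)^2=\sum_g\nu(g)^2(1-\nu(g))^M\le\frac\Gamma M .
\]
So $\E\,q_k(X_k\setminus Y)\le2\delta$. On this set we use $c_k\ge0$ and $x_k\le b$. Altogether,
\begin{equation}\label{eq:noavoid}
\E\ip{x_k}{d_k}\le\frac Nn\E\ip{c_k}{d_k}+3\eps .
\end{equation}

\textbf{Step 3: the comparator pays little.} Since $1-e^{-v}\le v$,
\[
\frac Nn\E\ip{c_k}{d^*}\le\E\Big[d^*(\gS^-)+b\,q^*(Y)+\sum_{g\notin Y}Nq^*(g)\frac{Q_{k-1}(g)}k\Big].
\]
As $Nq^*\le B$, the bracket is at most $1+\eps+B\le3B$. It is also at most
\[
\ip{x_k}{d^*}+B\sum_{g\notin Y}\Big(\frac{Q_{k-1}(g)}k-\frac bN\Big)_+\le\ip{x_k}{d^*}+\frac Bb\,\Phi(Q_k/k),
\]
because $h_b(x)\ge b(x-b/N)_+$. By the first bound, Assumption~\ref{asn:pac} and Jensen's inequality,
\[
\E\ip{c_k}{d_k-d^*}\le\err(n,3Bn/N)\le\eps n/N .
\]
Together with \eqref{eq:noavoid}, the two bounds give
\begin{equation}\label{eq:round}
\E\ip{x_k}{d_k}\le3B+4\eps,\qquad
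\E\ip{x_k}{d_k-d^*}\le4\eps+\frac Bb\,\E\Phi(Q_k/k).
\end{equation}

\textbf{Step 4: averaging.} Apply Lemma~\ref{lem:btl} to the first $k$ rounds, with $\Phi_t=\Phi$, $W_0=0$, unit weights and $p=0$. By \eqref{eq:slow} and \eqref{eq:round},
\[
\E\Phi(Q_k/k)\le\frac1k\sum_{i\le k}\E\ip{y_i}{d_i}\le8B+\frac{\Gamma b\kappa}k .
\]
So the last term of \eqref{eq:round} has average at most $8B^2/b+B\Gamma\kappa^2/K\le9\eps$ over $k\le K$. Since $y_k\ge x_k$, \eqref{eq:slow} now gives
\[
\frac1K\sum_k\E\ip{y_k}{d_k-d^*}\le4\eps+9\eps+\eps+\frac{\Gamma b\kappa}K\le15\eps .
\]
Finally apply Lemma~\ref{lem:btl} with $p=q^*$, and add the mass of $\gS^-$ to both sides. For $\widehat q=Q_K/K$ this gives
\[
\E\big[1-\|\widehat q\|_1+\Phi(\widehat q)\big]\le1-\|q^*\|_1+\E\Phi(q^*)+15\eps\le\ell^*+16\eps .
\]
The left side is at least $\E\ell_B(\widehat q)$, since $h_B(x)\le h_b(x)\le bx$. \qed

\section{Proof of Theorem~\ref{thm:online}}\label{app:online}
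First suppose $B^2T\le\eps N$. Since $T\ge m$, we have $Bm/N\le\eps$, and the costs lie in $[0,1]$. The expected number of episodes is at most $T+m$. The hypothesis on $\bpi^*$ says $\ell^*\le1$.

\textbf{Step 1: potentials.} Define
\[
\phi_t(x)=\int_0^x\frac N{W_t}\big(1-e^{-W_tz}\big)dz,\qquad
\Phi_t(q)=\sum_{g\notin Y_t}\phi_t(q(g))+\sum_{g\in Y_t}\Big(Bq(g)-\frac{B^2}N\Big).
\]
The functions $\phi_t$ are convex, decrease with $t$, and satisfy $\phi_t(x)\le Nx^2/2$. Since $W_T=m$, we have $\phi_T'(z)\ge Nz(1-mz/2)$, and $\phi_T'$ is increasing. This has two consequences.
\begin{itemize}
\item We have $\phi_T'(z)\ge\min(Nz/2,B)$, so $\phi_T(x)\ge Bx-B^2/N$. Retiring a goal therefore lowers the potential, and $\frac N2\|\cdot\|_2^2\ge\Phi_1\ge\dots\ge\Phi_T$.
\item We have $\phi_T'(z)\ge(1-\eps)\min(Nz,B)$. With $Bx\ge h_B(x)$ and $|Y_T|B^2/N\le\eps$, this gives
\begin{equation}\label{eq:final}
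\Phi_T(q)\ge(1-\eps)\sum_gh_B(q(g))-\eps .
\end{equation}
\end{itemize}

\textbf{Step 2: the costs are gradients on average.} Let $\bar q_t$ and $y_t$ be as in Lemma~\ref{lem:btl}, and extend $y_t$ by $1$ on $\gS^-$. By Lemma~\ref{lem:hidden}, the mean of $c_t$ given the learner's view is $\frac{W_t}Ny_t=\frac{mw_t}Ny_t$. The view also determines $d_t$. Put
\[
a=\frac1m\sum_tw_t\E\ip{y_t}{d_t},\qquad a^*=\frac1m\sum_tw_t\E\ip{y_t}{d^*}.
\]
These are $N/m^2$ times the expected total costs of the learner and the comparator. Assumption~\ref{asn:online} gives
\begin{equation}\label{eq:regret}
a-a^*\le\eps a^*+\frac{DN}{\eps m^2}\le\eps a^*+\eps .
\end{equation}

\textbf{Step 3: bounding $a^*$.} Let $\theta=W_0/m\le e^{-T/m}\le\eps$, so that $\sum_tw_t=(1-\theta)m$. Put
\[
v=\frac1m\sum_tw_td_t(\gS^-)=1-\theta-\|\bar q_T\|_1\ge0 .
\]
Apply Lemma~\ref{lem:btl} with $p=jq^*$ for $j\in\{1,2\}$, divide by $m$, and add the terms on $\gS^-$. The result is
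\begin{equation}\label{eq:two}
\E\big[v+\Phi_T(\bar q_T)\big]\le j^2\frac N2\|q^*\|_2^2+j\,d^*(\gS^-)+a-ja^*\le j^2\ell^*+a-ja^* .
\end{equation}
By \eqref{eq:final}, the left side is at least $-\eps$. So $j=2$ gives $a^*\le(a-a^*)+4+\eps$. Substituting in \eqref{eq:regret} gives $a-a^*\le\eps(5+\eps)/(1-\eps)\le6\eps$.

\textbf{Step 4: conclusion.} The case $j=1$ of \eqref{eq:two}, with \eqref{eq:final} and $\theta\le\eps$, gives $(1-\eps)\E\ell_B(\bar q_T)\le\ell^*+8\eps$. The output has $q[\widehat\pi]=\bar q_T/(1-\theta)$, and $h_B(\rho x)\le\rho^2h_B(x)$ for $\rho\ge1$. Hence
\[
\E\ell_B(q[\widehat\pi])\le(1-\eps)^{-3}(\ell^*+8\eps)\le(1+4\eps)(\ell^*+8\eps)\le\ell^*+16\eps .
\]

\textbf{Tags.} Replace each goal outcome $g$ by $(g,i)$, with $i$ uniform in $\{1,\dots,k\}$. The objectives of the tagged problem at scale $kN$ equal those of the original problem at scale $N$. Given a cost on tagged states, draw fresh independent tags in each round and show the learner the resulting cost on $\gS$. Expected costs are unchanged, so Assumption~\ref{asn:online} holds for the tagged problem. This remains true if the number of tags depends on $g$. The condition $B^2T\le\eps kN$ holds once $kN$ exceeds a constant times $B^4D\eps^{-4}\ln^2(1/\eps)$. The least such $k$ gives the stated number of episodes. \qed

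\section{Proof of Proposition~\ref{prop:learners}}\label{app:learners}

\textbf{1.} We adapt the argument of \citet{ayoub} to an infinite class. Let
\[
\mathcal Tf(s,a)=\E\big[(1-\gamma)c(s')+\gamma\min_{a'}f(s',a')\mid s,a\big],
\]
with fixed point $Q^*$ and $V^*=\min_aQ^*$. Start from $f_0=0$ and run $J=\lceil\ln n/(1-\gamma)\rceil$ iterations, each on $n'=\lfloor n/J\rfloor$ fresh transitions. (The claim is trivial if $n=1$ or $n<J$.) Let $\gF'$ consist of the functions $(f+\xi)/(1+2\xi)$, with $f$ in a $\xi$-cover of $\gF$ and $\xi=1/n'$. Iteration $j$ chooses $f_j\in\gF'$ to minimize the sum of the losses
\[
l(f)=-y\ln f(s,a)-(1-y)\ln(1-f(s,a)),\qquad y=(1-\gamma)c(s')+\gamma\min_{a'}f_{j-1}(s',a').
\]

The label $y\in[0,1]$ has conditional mean $f^\circ=\mathcal Tf_{j-1}\in\gF$. Some $f\in\gF'$ has $l(f)\le l(f^\circ)+2\xi$ pointwise. For each fixed $f$, the weighted AM--GM inequality gives
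\[
\E e^{(l(f^\circ)-l(f))/2}\le\E\Big[\sqrt{ff^\circ}+\sqrt{(1-f)(1-f^\circ)}\Big]\le\exp\big(-\tfrac12\|\sqrt f-\sqrt{f^\circ}\|_{2,\omega}^2\big).
\]
So $Z_f=\frac12\sum(l(f^\circ)-l(f))+\frac{n'}2\|\sqrt f-\sqrt{f^\circ}\|_{2,\omega}^2$ satisfies $\E e^{Z_f}\le1$, and $\E\max_fZ_f\le\ln|\gF'|$. Evaluating at $f_j$ gives $\E\|\sqrt{f_j}-\sqrt{f^\circ}\|_{2,\omega}^2\le2(\ln|\gF'|+1)/n'$.

Let $\|\cdot\|_*$ be the supremum of the $L^2$ norms under the laws of $(s_t,a_t)$, over all policies and times. It is at most $\sqrt C\|\cdot\|_{2,\omega}$. The triangle inequality in $L^2$ gives
\[
\big(\sqrt{\mathcal Tf}-\sqrt{Q^*}\big)^2(s,a)\le\gamma\,\E\big[\max_{a'}(\sqrt f-\sqrt{Q^*})^2(s',a')\mid s,a\big].
\]
Thus $\mathcal T$ contracts $\|\sqrt f-\sqrt{Q^*}\|_*$ by a factor $\sqrt\gamma$. Summing the regression errors, $\zeta=\|\sqrt{f_J}-\sqrt{Q^*}\|_*$ satisfies $\E\zeta^2=\widetilde O(C\dim/(n(1-\gamma)^3))$.

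Let $\pi$ be greedy for $f_J$, let $L_\pi$ be its cost, and let $L_*$ be the optimal cost. With $z(s)=\max_a|\sqrt{f_J}-\sqrt{Q^*}|(s,a)$, we have $\sqrt{Q^*(s,\pi(s))}\le\sqrt{V^*(s)}+2z(s)$. Also $\E_\pi z(s_t)^2\le\zeta^2$ and $\gamma^t\E_\pi V^*(s_t)\le L_\pi$. The performance difference identity and Cauchy--Schwarz give
\[
L_\pi-L_*=\sum_{t\ge0}\gamma^t\E_\pi[Q^*(s_t,a_t)-V^*(s_t)]\le\frac{8\zeta\sqrt{L_\pi}+4\zeta^2}{1-\gamma}.
\]
Hence $L_\pi-L_*=O(\zeta\sqrt{L_*}/(1-\gamma)+\zeta^2/(1-\gamma)^2)$. Take expectations.

\textbf{2.} Exponential weights with rate $\eta$, over $k$ experts with losses $l_t\in[0,C]^k$, satisfies the standard bound
\begin{equation}\label{eq:hedge}
\Big(1-\frac{\eta C}2\Big)\sum_t\ip{p_t}{l_t}\le\sum_tl_t(i)+\frac{\ln k}\eta\qquad\text{for every expert }i .
\end{equation}
In each round, play the base policy and query its outcome. Let $l_t(\pi)$ be the answer times the likelihood ratio of $\pi$, which is computable from action probabilities. This is an unbiased estimate of $\ip{c_t}{d[\pi]}$. Announce $\mu_t=p_t$ and take $\eta=\lambda/C$. The claim follows from $(1-\lambda/2)^{-1}\le1+\lambda\le2$.

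\textbf{3.} As in \citet{evendar}, run exponential weights at every state, with $\eta=\lambda/(rH)$. Let $Q_t$ and $V_t$ be the expected terminal costs under $\mu_t$ and $c_t$. Choose an anchor $j$ uniformly, follow $\mu_t$ from it, and query the outcome $s'$. The loss $l_t(s,a)=r\varphi_j(s,a)c_t(s')\in[0,r]$ has mean $Q_t(s,a)$. The cumulative losses are stored as one vector in $\mathbb R^r$.

Fix a comparator, which we may take to be Markov. Let $U_h$ be the expectation of $\sum_tV_t(s)$, with $s$ drawn from the comparator's law at layer $h$. Then $U_1$ is the learner's total cost and $U_{H+1}$ is the comparator's. Averaging \eqref{eq:hedge} over layer $h$ gives
\[
\Big(1-\frac\lambda{2H}\Big)U_h\le U_{h+1}+\frac{rH\ln|\gA|}\lambda .
\]
Iterate, and use $(1-\lambda/(2H))^{-H}\le1+\lambda\le2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{Instances.} The start state is uniform. Each start state $s$ has its own block of $M=N/S$ goals, arranged in pairs. A uniformly random action $a_s$ leads to the uniform law on the block. Every other action leads to the same law $p_z$, which gives the two goals of pair $i$ the probabilities $(1\pm\beta z_i)/M$. Here $\beta=8\Delta$ and $z$ is a uniform sign vector. These choices are independent across blocks. If the output plays $a$ at $s$ with probability $\widehat\pi(a|s)$, then
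\[
\TV(d[\widehat\pi],u)=\frac\beta{2S}\sum_s\big(1-\widehat\pi(a_s|s)\big).
\]
So it suffices to show that $\E\widehat\pi(a_s|s)\le3/4$ on average over $s$. Let $T$ bound the expected number of episodes, and put $t=\lfloor16T/S\rfloor$ and $k=\lfloor16t/A\rfloor$.

\textbf{Two streams.} Under $P_0$, draw $z$ and then $t+k$ samples from $p_z$. Under $P_1$, replace the last $k$ samples by independent uniform ones. Let $\bar z$ be the posterior mean of $z$ after $j$ samples under $P_0$. In expectation, $2j/M$ of them fall in pair $i$, and each carries at most $\beta^2$ nats about $z_i$. Pinsker's inequality gives $\E\bar z_i^2\le4\beta^2j/M$. The next sample has law $p_{\bar z}$, whose KL divergence from uniform is at most $\beta^2$ times the average of $\bar z_i^2$. By the chain rule,
\[
\mathrm{KL}(P_0\|P_1)\le\frac{4\beta^4k(t+k)}M\le\frac{576\beta^4t^2}{AM}.
\]
If $T\le c\sqrt{SAN}/\Delta^2$ with $c$ small, it follows that $\TV(P_0,P_1)\le1/8$.

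\textbf{Adaptive algorithms.} Fix $s$. For each action $a$ define a statistic $\xi_a\in[0,1]$ as follows. It is $1$ if $a$ is played more than $k$ times in the first $t$ visits to $s$. Otherwise it is $\widehat\pi(a|s)$ if the algorithm stops after at most $t$ visits to $s$, and $0$ if not. Then
\[
\widehat\pi(a|s)\le\xi_a+\mathbb I\{\text{more than $t$ visits to }s\},\qquad
\sum_a\xi_a\le1+\frac t{k+1}\le1+\frac A{16}.
\]
Let $\E_0$ refer to the instance in which all actions at $s$ lead to $p_z$. We can compute $\xi_a$ from the two streams, using the last $k$ samples for action $a$ and the first $t$ for the other actions. Hence $\E[\xi_a\mid a_s=a]\le\E_0\xi_a+1/8$. By Markov's inequality, the indicator has mean at most $1/16$ on average over $s$. Averaging over $a$ and $s$ gives
\[
\frac1S\sum_s\E\widehat\pi(a_s|s)\le\frac1A+\frac1{16}+\frac18+\frac1{16}\le\frac34 .
\]
This proves the theorem. \qed

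\textbf{Removing the cap on the output.} Take $S=1$. Replace $p_z$ by the law that returns a fixed goal with probability $N^{-1/2}$ and a uniform goal otherwise. Now $\TV(P_0,P_1)\le k/\sqrt N\le1/8$ whenever $T\le A\sqrt N/2048$. By the same argument, the weight $w$ on wrong actions has $\E w\ge1/4$. Then $\frac12-\gZ_N(\widehat\pi)=\frac{w^2}2(1-\frac1N)$ has mean at least $1/64$.

\section{Proof of Theorem~\ref{thm:exponent}}\label{app:exponent}
We use the following case of the tolerant testing lower bound of \citet{canonne}. There are constants $c_0,c_1>0$ such that, for $0<\theta\le c_1$, distinguishing $\|p-u\|_1\le\theta$ from $\|p-u\|_1\ge c_0$ with error probability $1/5$ needs $T_0=\Omega(\theta N/\mathrm{polylog}(N))$ samples from a distribution $p$ on $N$ points.

Let $T'$ be at most a small constant times $T_0$. No test on $T'$ samples separates the acceptance probabilities of the two cases by $1/10$, since a constant number of repetitions would contradict the bound. By the minimax theorem, there are priors on the two cases under which the laws of $T'$ samples are within $1/8$ in total variation.

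\textbf{Instances.} Let $\theta=N^{-\alpha/(1+\alpha)}$, so that $\theta N=\theta^{-1/\alpha}=N^{1/(1+\alpha)}$. The actions are $0,1,\dots,N^2+1$. An unknown action $\sigma\in\{0,1\}$ leads to a law $p$ with $\|p-u\|_1\le\theta$. Action $1-\sigma$ leads to a law $p'$ with $\|p'-u\|_1\ge c_0$. A secret action $a^*\ge2$ leads to $u$, and all other actions lead to one non-goal state. With probability $\theta^{1/\alpha}$, the episode begins in a copy of the start state whose label reveals $a^*$.

\textbf{RL is learnable.} Spend half the budget waiting for the label. Divide the rest among the actions $0,1,2,3$, together with $a^*$ if it was revealed, and return the empirically best one. At least one of the actions $2,3$ leads to the non-goal state, and action $\sigma$ is within $\theta$ of $a^*$ for every cost. The expected error is therefore
\[
O\big(n^{-1/2}+\theta\exp(-n\theta^{1/\alpha}/2)\big)=O(n^{-\alpha}),
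\]
because $x^\alpha e^{-x/2}\le1$ for $x\ge0$.

\textbf{Coverage is hard.} Draw $\sigma$ and $a^*$ uniformly, and draw $p$ and $p'$ independently from the two priors. Take $T'=N^{1/(1+\alpha)}/\mathrm{polylog}(N)$, small enough for the priors to exist and with $T'\theta^{1/\alpha}=o(1)$. Suppose an algorithm uses at most $T'/100$ episodes in expectation.

Compare it with a blind run, in which the label never appears and every action $a\ge2$ leads to the non-goal state. The blind run is cut off after $T'$ episodes. The two runs can be coupled to agree with probability $0.99-o(1)$. The blind run is independent of $a^*$, so its output puts expected weight $o(1)$ on $a^*$. Changing $\sigma$ changes its law by at most $1/4$ in total variation, so it puts expected weight at most $5/8$ on $\sigma$.

In the real run, let $w'$ be the output's weight on action $1-\sigma$, and $w^-$ its weight on actions that lead to the non-goal state. The labelled start state changes these weights by only $o(1)$. So $\E(w'+w^-)\ge1/4$ for large $N$. The triangle inequality gives
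\[
\TV(d[\widehat\pi],u)\ge w^-\qquad\text{and}\qquad2\,\TV(d[\widehat\pi],u)\ge c_0w'-\theta .
\]
Thus $\E\,\TV(d[\widehat\pi],u)$ is at least a positive absolute constant. \qed

\textbf{Capping the comparator.} Keep only the actions $0$ and $1$, and let $\theta$ be a small constant. With $N/\mathrm{polylog}(N)$ episodes, the same argument gives $\E\,\TV(d[\widehat\pi],u)\ge c_0/16$. By Lemma~\ref{lem:objective}, $\E\,\gZ_{N,1}(\widehat\pi)\le1/2-c_0^2/512$. Since $\gZ_{N,1}$ is $1$-Lipschitz in $\ell_1$, action $\sigma$ has value at least $1/2-\theta$. The gap is a positive constant once $\theta\le c_0^2/1024$.

\end{document}
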